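# Spectral convergence of penalized finite element Koopman generators for hyperbolic flows

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the eigenvalues of finite element approximations of the Koopman generator. The plain Galerkin projection is not spectrally reliable: for a linear sink in the plane, the number of its eigenvalues in a fixed interval tends to infinity as the mesh is refined. We therefore add a penalty on the jumps of derivatives, which does not depend on the vector field.

We consider a smooth vector field which points into a cube and has a hyperbolic chain recurrent set. This allows for chaotic attractors. On uniform grids, for every degree $k$ and every positive penalty, we prove that the eigenvalues converge to the Pollicott–Ruelle resonances in every bounded region of the complex plane, with multiplicities and without spurious eigenvalues. The error on a simple resonance is $O(h^{2k+1-\varepsilon})$. If there is only one attractor, the discrete invariant density converges weakly to its SRB measure at the same rate.

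Finally, a smoothed variant of generator Extended Dynamic Mode Decomposition recovers simple resonances from $m$ noisy samples of the vector field with error $O(m^{-1/2+\varepsilon})$, in any dimension. For Gaussian noise and nonzero resonances, the exponent $1/2$ cannot be improved.

## 1 Introduction

### 1.1 Linear models of nonlinear systems and their spectra

The observables of a differential equation $\dot x=f(x)$ evolve under a linear transport equation, generated by the Koopman operator $\mathcal K=f\cdot\nabla$. Algorithms such as generator Extended Dynamic Mode Decomposition (gEDMD, [20]) replace $\mathcal K$ by a matrix computed from data. The eigenvalues of this matrix are then commonly read as frequencies and decay rates of the system.

Zhang and Zuazua [29] analyzed this method on finite element spaces, and estimated the errors on the vector field and on the flow over a finite horizon. They set the spectrum aside, because a transport operator generally has no compact resolvent in $L^2$. They observed that the spectral results of [27] for analytic circle maps had no counterpart for the generator. They also found that the Monte-Carlo error, multiplied by factors which grow with the size of the space, hides the order of the elements.

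This leaves three questions. Does the spectrum of a finite element Koopman matrix converge to an intrinsic object? Does it benefit from the order of the elements? Can it be learned from data at a reasonable rate?

### 1.2 Results

We answer these questions for smooth vector fields which point into a cube and have a hyperbolic chain recurrent set, using uniform grids.

1. For the projection of [29], the spectrum need not converge (Proposition 3.1).
2. After the addition of a jump penalty, it converges to the Pollicott–Ruelle resonances, locally uniformly in $\mathbb C$ and with multiplicities. Simple resonances, and the means of clusters, converge at the rate $h^{2k+1-\varepsilon}$ (Theorem 3.2). The exponent is the same however far to the left the resonance lies.
3. If the samples are smoothed before the matrix is assembled, simple resonances are recovered at the rate $m^{-1/2+\varepsilon}$ (Theorem 7.2).

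Resonant states are distributions, whose order can grow as one moves left in the complex plane. A consistency error of fixed order in $L^2$ is therefore not enough. The main step is a stability estimate, uniform in $h$, in anisotropic norms built on the grid itself. Analytic continuation then carries a classical error estimate from the right half-plane to the whole plane.

## 2 Koopman operators and resonances

### 2.1 Definitions

Let $\Omega=[0,1]^d$ and $f\in C^\infty(\Omega,\mathbb R^d)$, with flow $\Phi^t$. We make two assumptions.

**(H1)** On each closed face of $\Omega$, with outward normal $\mathrm n$, one has $f\cdot \mathrm n<0$.

**(H2)** The chain recurrent set $\Lambda$ of $f$ is hyperbolic.

Thus the tangent space over $\Lambda$ splits continuously and invariantly as $E_s\oplus\mathbb Rf\oplus E_u$, with uniform exponential contraction of $E_s$ in the future and of $E_u$ in the past. The middle term is trivial at equilibria. This is the Axiom A condition without cycles. It covers Morse–Smale systems, horseshoes and hyperbolic strange attractors, and requires no transversality.

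The set $\Lambda$ is a finite disjoint union of basic sets $\Lambda_1,\dots,\Lambda_n$ [14]. There is a smooth function $L$ which satisfies $f\cdot\nabla L<0$ outside $\Lambda$ and takes distinct constant values on the $\Lambda_i$ [6, 16]. We normalize it so that

$$
L=10i\ \text{ on }\Lambda_i,\qquad L>10n+20\ \text{ near }\partial\Omega .
$$

For the first condition, relabel the sets and compose $L$ with an increasing function. For the second, add $\sum_j\beta(x_j)$, where $\beta\ge0$ is supported near $0$ and $1$ and increases towards these points; (H1) preserves the sign of $f\cdot\nabla L$. Note that $L\ge10$. We extend $f$ to a compactly supported smooth field on $\mathbb R^d$, and set $L=+\infty$ outside $\Omega$.

Let $\mathcal O_i\subset\{|L-10i|<1\}$ be an open neighborhood of $\Lambda_i$. For test functions $\varphi,\psi$ and $\operatorname{Re}z>0$, set

$$
C_{\varphi,\psi}(z)=\int_0^\infty e^{-zt}\int_\Omega\varphi(\Phi^t(x))\,\overline{\psi(x)}\,dx\,dt .\tag{1}
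$$

When $\varphi,\psi\in C_c^\infty(\mathcal O_i)$, this function continues meromorphically to $\mathbb C$ (see [11, 8]; Section 6 gives another proof).

**Definition 2.1.** Let $\nu_i(z_0)$ be the rank of the form $(\varphi,\psi)\mapsto\operatorname{Res}_{z_0}C_{\varphi,\psi}$ on $C_c^\infty(\mathcal O_i)$, and let $\nu(z_0)=\sum_i\nu_i(z_0)$. The number $z_0$ is a *Pollicott–Ruelle resonance* of multiplicity $\nu(z_0)$ if $\nu(z_0)>0$.

Resonances describe the decay and oscillation of correlations [25, 26]. Our proof also shows that they form a discrete set, and that $\nu$ is finite and independent of $L$ and the $\mathcal O_i$.

### 2.2 Resonances and their numerical approximation

- **Anisotropic spaces.** Resonances of flows are eigenvalues of $\mathcal K$ on anisotropic Sobolev spaces. We follow the approach by escape functions of Faure and Sjöstrand [13]. It was extended to basic sets in [11], to Morse–Smale flows in [8], and to Axiom A flows with transversality in [24] (see also [18]).
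- **Vanishing viscosity.** The closest result is that of Dyatlov and Zworski [12]: for Anosov flows, the eigenvalues of $\mathcal K+\epsilon\Delta$ converge to the resonances as $\epsilon\to0$. Discretizing this operator gives two successive limits and a viscous error. Here the mesh size is the only parameter that tends to zero.
- **Discretizations.** For expanding and Anosov *maps*, convergent approximations of resonances are known [1, 2, 7, 27, 28]. For generators, the upwind scheme of [15] converges on finite time intervals. General convergence results for EDMD concern eigenvalues only in a weak sense [21], while residual methods [5] compute the spectrum in $L^2$, which is a different object.

To our knowledge, convergence of a finite element generator to the resonances of a chaotic flow had not been proved.

Several of our tools are borrowed. Jump penalties go back to [10], and Lemma 4.4 follows the analysis in [4]. Pseudodifferential methods for difference schemes go back to [22], and the quadratic form of Appendix A to [23]. The gluing in Section 6.1 is in the spirit of [9].

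Section 3 defines the scheme and states the main theorem. Section 4 gathers finite element estimates. Section 5 proves stability near one basic set, and Section 6 completes the proof. Section 7 deals with data.

### 2.3 Notations

We write $(\cdot,\cdot)$ and $\|\cdot\|$ for the product and norm of $L^2$. A quantity is $O(h^\infty)$ if it is $O(h^N)$ for all $N$. It is *polynomially bounded* if it is $O(h^{-N})$ for some $N$.

A finite element function $v$ has a vector of nodal values $\mathbf v$. The product $\langle\mathbf u,\mathbf v\rangle$ is $h^d$ times the Euclidean one, so that $\|\mathbf v\|\asymp\|v\|$. The *matrix* $P$ of a form $B$ is defined by $\langle P\mathbf u,\mathbf v\rangle=B(u,v)$. The *load vector* $\mathbf l(\varphi)$ is defined by $\langle\mathbf l(\varphi),\mathbf v\rangle=(\varphi,v)$. The operator $1_I$ sets to zero the values at nodes outside $I$.

## 3 Finite-dimensional approximations of the Koopman operator

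### 3.1 The Galerkin projection and its spurious spectrum

Let $h=1/M$, and divide $\Omega$ into cubes of side $h$. Let $V_h$ be the space of continuous functions which are, on each cell, polynomials of degree at most $k\ge1$ in each variable. We use the Lagrange basis on equispaced nodes. Let $I_h$ be the interpolation operator and $\Pi_h$ the $L^2$ projection onto $V_h$. The approximation of [29] is $\Pi_h\mathcal K|_{V_h}$.

Take $d=2$ and $f(x)=c-x$, where $c=(\frac12,\frac12)$. Expanding $\varphi$ at $c$ in (1) shows that the resonances are the integers $-j$, $j\ge0$, with multiplicity $j+1$.

**Proposition 3.1.** *For this field, $\Pi_h\mathcal K|_{V_h}$ has at least $k/(2h)$ eigenvalues in the interval $[-2(k+1)^2/k,\,1]$, counted with multiplicity.*

*Proof.* The operator is $A\otimes I+I\otimes A$, where $A$ is the projection of $(\frac12-x)\partial_x$ in dimension one. We have

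$$
\operatorname{Re}(Av,v)=\tfrac12\|v\|^2-\tfrac14\left(|v(0)|^2+|v(1)|^2\right),\qquad |v(0)|^2,\ |v(1)|^2\le\frac{(k+1)^2}{h}\|v\|^2 .
$$

Hence the $kM+1$ eigenvalues $\lambda_j$ of $A$ satisfy $\operatorname{Re}\lambda_j\le\frac12$. Taking the trace gives $\sum_j(\frac12-\operatorname{Re}\lambda_j)\le(k+1)^2/(2h)$. So at least half of them satisfy $\frac12-\operatorname{Re}\lambda_j\le(k+1)^2/k$. As $A$ is real, each of these gives the eigenvalue $\lambda_j+\bar\lambda_j$ of $A\otimes I+I\otimes A$. ∎

### 3.2 A penalized projection

Fix $\sigma>0$ and define

$$
s_h(u,v)=\sigma\sum_F\sum_{l=1}^k h^{2l}\int_F[\partial_{\mathrm n}^lu]\,\overline{[\partial_{\mathrm n}^lv]},
$$

where $F$ runs over the interior faces and $[\cdot]$ is the jump across $F$. Given a vector field $\hat f$, which is either $f$ or an estimate of it, define $\mathcal K_h[\hat f]:V_h\to V_h$ by

$$
(\mathcal K_h[\hat f]u,v)=(\hat f\cdot\nabla u,v)-s_h(u,v).\tag{2}
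$$

The penalty, like the mass matrix, can be computed without data.

**Theorem 3.2.** *Assume (H1) and (H2). Fix $k\ge1$, $\sigma>0$, $\varepsilon\in(0,1)$, and a closed disc $\mathbb D\subset\mathbb C$ with no resonance on its boundary. There are $r\in\mathbb N$ and $h_0,C>0$ with the following property. Let $h\le h_0$, and let $\hat f$ be a smooth field with*

$$
\delta:=\|\hat f-f\|_{C^r(\Omega)}\le h^\varepsilon .\tag{3}
$$

*Set $\mathcal K_h=\mathcal K_h[\hat f]$ and $\Delta=(h^{2k+1}+\delta)^{1-\varepsilon}$.*

*(a) The eigenvalues of $\mathcal K_h$ in $\mathbb D$, repeated according to algebraic multiplicity, can be partitioned into groups, one for each resonance $z_0\in\mathbb D$. The group of $z_0$ has exactly $\nu=\nu(z_0)$ elements $z_1,\dots,z_\nu$, and*

$$
\Big|\frac1\nu\sum_{j=1}^\nu z_j-z_0\Big|\le C\Delta,\qquad |z_j-z_0|\le C\Delta^{1/\nu}.
$$

*(b) Let $\varphi,\psi\in C_c^\infty(\mathcal O_i)$, and let $Z\subset\mathbb D$ be a compact set without resonances. Then, with $h_0$ and $C$ also depending on $\varphi,\psi,Z$,*

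$$
\left|\left((z-\mathcal K_h)^{-1}\Pi_h\varphi,\psi\right)-C_{\varphi,\psi}(z)\right|\le C\Delta,\qquad z\in Z.
$$

**Corollary 3.3.** *Assume moreover that only one basic set is an attractor, and let $\mu$ be its SRB measure. Take for $\mathbb D$ a small disc centered at $0$. For small $h$ there is a unique $\varrho_h\in V_h$ with $\mathcal K_h^*\varrho_h=0$ and $\int\varrho_h=1$. For every $\varphi\in C^\infty(\Omega)$,*

$$
\Big|\int_\Omega\varphi\,\varrho_h\,dx-\int\varphi\,d\mu\Big|\le C_\varphi\Delta .
$$

In Sections 4 to 6, $h$ is small and all estimates are uniform over the fields satisfying (3). Only finitely many derivatives of $\hat f$ are used, and this determines $r$.

## 4 Finite element estimates

We use the scheme both on $\Omega$ and on the infinite grid of $\mathbb R^d$. In the second case, $\hat f-f$ is multiplied by a cutoff which is supported in the interior of $\Omega$ and equals $1$ on $\{L\le10n+10\}$. For a real potential $q$ with bounded derivatives, set

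$$
B_z^q(u,v)=(zu-\hat f\cdot\nabla u+qu,v)+s_h(u,v),\qquad \|v\|_h^2=\|v\|^2+s_h(v,v).
$$

Integration by parts gives

$$
\operatorname{Re}B_z^q(v,v)=\int\left(\operatorname{Re}z+\tfrac12\operatorname{div}\hat f+q\right)|v|^2+s_h(v,v)+\tfrac12\int_{\partial\Omega}|\hat f\cdot \mathrm n||v|^2,\tag{4}
$$

where the last term is absent on $\mathbb R^d$. We fix a large real number $z_*$, depending only on $f$ and $k$, and write $\mathbb D_R=\{|z-z_*|\le R\}$.

### 4.1 The penalty controls oscillations

**Lemma 4.1.** *With $\kappa=1/(2k+4)$, every finite element function satisfies $h\|\nabla v\|\le Ch^\kappa\|v\|_h$.*

*Proof.* By Fubini's theorem it suffices to treat $d=1$. Split the grid into blocks of between $N$ and $2N$ cells, with $N=\lfloor h^{-\kappa}\rfloor$. On a block, $v$ is the sum of a polynomial $P$ of degree at most $k$ and of the functions $[v^{(l)}](x_j)\,(x-x_j)_+^l/l!$. By the Cauchy–Schwarz inequality, on this block,

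$$
\|v-P\|\le CN^{k+1}h^{1/2}s_h(v,v)^{1/2}.
$$

Inverse inequalities on the block and on the cells give

$$
h\|v'\|\le CN^{-1}\|P\|+C\|v-P\|\le CN^{-1}\|v\|+C\|v-P\|.
$$

Since $N^{k+1}h^{1/2}\le h^\kappa$, it remains to sum the squares over the blocks. ∎

### 4.2 Exponential weights

**Lemma 4.2.** *Let $\omega$ be real, smooth, and bounded with its derivatives. For bounded $z$ and $0\le\tau\le N\log(1/h)$, with $N$ fixed,*

$$
\operatorname{Re}B_z^q\big(I_h(e^{-\tau\omega}v),I_h(e^{\tau\omega}v)\big)\ge\int\left(\operatorname{Re}z+\tfrac12\operatorname{div}f+q+\tau f\cdot\nabla\omega\right)|v|^2+s_h(v,v)-o(1)\|v\|_h^2 .
$$

*Proof.* On a cell $T$, let $\omega_T$ be the value of $\omega$ at the center and $w=I_h((\omega-\omega_T)v)$. In $L^2(T)$,

$$
I_h(e^{\pm\tau\omega}v)=e^{\pm\tau\omega_T}\left(v\pm\tau w+O(\tau^2h^2\|v\|)\right),\qquad w=O(h\|v\|).
$$

Writing $v$ as its mean plus a remainder, we also get $\nabla w=v\nabla\omega+O(h\|v\|+h\|\nabla v\|)$. The factors $e^{\pm\tau\omega_T}$ cancel in the form. So the transport term equals

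$$
-(\hat f\cdot\nabla v,v)+\tau\int\hat f\cdot\nabla\omega\,|v|^2+O\left((\tau+\tau^2)h\|v\|^2+\tau h\|\nabla v\|\|v\|\right).
$$

The terms of order zero change by $O(\tau h)\|v\|^2$. The same expansion on pairs of adjacent cells shows that the penalty changes by $O(\tau h^{1/2}+\tau^2h)\|v\|_h^2$. We conclude by (4), Lemma 4.1 and $\tau\delta\to0$. ∎

It follows that, up to a very small error, solutions depend only on the data at lower levels of $L$.

**Corollary 4.3.** *Let $t<t'\le10n+20$ and $q\ge0$. Let $P(z)$ be the matrix of $B_z^q$, to which we may add finitely many terms $(u,g)(g,v)$ with $g\in C_c^\infty(\{L<t\})$. For $z\in\mathbb D_1$, $P(z)$ is invertible and*

$$
1_{\{L\le t\}}P(z)^{-1}1_{\{L\ge t'\}}=O(h^\infty).
$$

*Proof.* Let $\omega$ be a nonincreasing function of $L$, equal to $1$ for $L\le t$ and to $0$ for $L\ge t'$. Then $f\cdot\nabla\omega\ge0$. Let $E$ multiply nodal values by $e^{\tau\omega}$, with $\tau=N\log(1/h)$. The added terms are nonnegative, and unchanged by conjugation with $E$. By Lemma 4.2, $EPE^{-1}$ is uniformly coercive. Hence $EP^{-1}E^{-1}=O(1)$, and the block under consideration is $O(h^N)$. ∎

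### 4.3 Convergence in the right half-plane

Write $\mathcal R_h(z)=(z-\mathcal K_h)^{-1}$, and abbreviate $\mathcal R_h\Pi_h\varphi$ to $\mathcal R_h\varphi$.

**Lemma 4.4.** *For $\varphi,\psi$ smooth and compactly supported in the interior of $\Omega$, and $z\in\mathbb D_1$,*

$$
(\mathcal R_h(z)\varphi,\psi)=C_{\varphi,\psi}(z)+O(h^{2k+1}+\delta).
$$

*Proof.* Let $B=B_z^0$, and let $u,v$ solve

$$
zu-\hat f\cdot\nabla u=\varphi,\qquad \bar zv+\operatorname{div}(\hat fv)=\psi,
$$

by integration along the forward and backward characteristics respectively. As $z_*$ is large, both are bounded in $C^{k+1}$. By (H1), $v$ vanishes near $\partial\Omega$. Replacing $\hat f$ by $f$ changes $u$ by $O(\delta)$ uniformly, so $(u,\psi)=C_{\varphi,\psi}(z)+O(\delta)$. The penalty vanishes when one argument is $u$ or $v$.

By (4), $B$ is coercive for the norm $\|w\|_*^2=\|w\|_h^2+\|w\|^2_{L^2(\partial\Omega)}$. For $w\in V_h$ we claim that

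$$
\operatorname{dist}(\hat f\cdot\nabla w,V_h)\le Ch^{-1/2}\|w\|_h.\tag{5}
$$

Indeed, freezing $\hat f$ on each cell costs $O(\|w\|)$. It produces a piecewise polynomial of degree at most $k$ in each variable, whose jumps are bounded by $C|[\partial_{\mathrm n}w]|+Ch|\nabla w|$. Averaging its nodal values gives an element of $V_h$, at squared distance at most $Ch\sum_F\int_F|\text{jump}|^2$. This proves (5).

The error $e_u=u-\Pi_hu$ satisfies the standard estimate

$$
\|e_u\|+h\|\nabla e_u\|+h^{1/2}\|e_u\|_*\le Ch^{k+1},
$$

and so does $e_v=v-\Pi_hv$. Both are orthogonal to $V_h$. Using (5), after an integration by parts for the first term, we obtain

$$
|B(e_u,w)|+|B(w,e_v)|\le Ch^{k+1/2}\|w\|_*,\qquad |B(e_u,e_v)|\le Ch^{2k+1}.
$$

Let $u_h=\mathcal R_h\varphi$ and $w=u_h-\Pi_hu$. Galerkin orthogonality gives $B(w,w)=B(e_u,w)$, so $\|w\|_*\le Ch^{k+1/2}$. Finally,

$$
(u-u_h,\psi)=B(u-u_h,v)=B(e_u-w,e_v)=O(h^{2k+1}).\qquad ∎
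$$

## 5 Stability near a basic set

This section proves the central estimate. It says that, near $\Lambda_i$, only a fixed finite number of smooth functions can obstruct the invertibility of the scheme in a given disc.

**Proposition 5.1.** *Fix $i$ and $R>1$. There are a potential $q\ge0$ which vanishes on $\{|L-10i|\le8\}$, and finitely many functions $g_j\in C_c^\infty(\mathcal O_i)$, all independent of $h$, with the following property. On the grid of $\mathbb R^d$, the matrix $P_i(z)$ of*

$$
B_z^q(u,v)+\sum_j(u,g_j)(g_j,v)
$$

*is invertible for $z\in\mathbb D_R$ and small $h$. Its inverse is polynomially bounded, and for $\varphi,\psi\in C_c^\infty(\mathbb R^d)$,*

$$
\langle P_i(z)^{-1}\mathbf l(\varphi),\mathbf l(\psi)\rangle=O(1).\tag{6}
$$

### 5.1 An escape function

Let $p(x,\eta)=f(x)\cdot\eta$ and $H_p=\{p,\cdot\}$, where $\{a,b\}=\partial_\eta a\cdot\partial_xb-\partial_xa\cdot\partial_\eta b$. Let $\langle\eta\rangle=(1+|\eta|^2)^{1/2}$ and $\ell_0=1+\log\langle\eta\rangle$. The following lemma is proved in Appendix A.

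**Lemma 5.2.** *For every $\gamma>0$ there are a real function $G_0$ with $|\partial_x^\alpha\partial_\eta^\beta G_0|\le C_{\alpha\beta}\,\ell_0\langle\eta\rangle^{-|\beta|}$, a constant $A$, a potential $q$ as in Proposition 5.1, a real $\chi\in C_c^\infty(\mathcal O_i)$ and $0\le\zeta\in C_c^\infty(\mathbb R^d)$, such that*

$$
H_pG_0+A\,\ell_0\,\frac{p^2}{\langle\eta\rangle^2}+q(x)+\chi(x)^2\zeta(\eta)\ge\gamma\quad\text{on }\mathbb R^{2d}.\tag{7}
$$

### 5.2 Symbolic calculus on the grid

For a large parameter $\rho$ and $h\le1/\rho$, set

$$
\lambda(\xi)=\Big(\rho^2+\frac4{h^2}\sum_j\sin^2\frac{h\xi_j}2\Big)^{1/2},\qquad \ell=1+\log\frac\lambda\rho .
$$

Then $h\lambda\le C$, $\ell\le C\log(1/h)$ and $\ell^N\le C_N\lambda/\rho$. Let $S(w)$ be the class of scalar or matrix symbols which are $2\pi/h$-periodic in each $\xi_j$ and satisfy

$$
|\partial_x^\alpha\partial_\xi^\beta a|\le C_{\alpha\beta}\,w\,\ell^{|\alpha|+|\beta|}\lambda^{-|\beta|},
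$$

uniformly in $h$ and $\rho$. A smooth periodic function of $\theta=h\xi$ belongs to $S(1)$, and to $S(h\lambda)$ if it vanishes at $\theta=0$.

These are the Hörmander classes of the metric $\mathfrak g=\ell^2(dx^2+\lambda^{-2}d\xi^2)$. Its dual is $\mathfrak g^*=\ell^{-2}(\lambda^2dx^2+d\xi^2)$, and its Planck function is $\ell^2/\lambda\le C/\rho$. It is slowly varying because $\lambda$ is $1$-Lipschitz. If $\mathfrak g_X(X-Y)\ge c$, then

$$
\mathfrak g^*_X(X-Y)\ge c'\lambda(X)/\rho,\qquad \lambda(Y)\le\lambda(X)\big(1+\mathfrak g_X^*(X-Y)^{1/2}\big).
$$

So $\mathfrak g$ is uniformly temperate, as is every $\mathfrak g$-continuous weight lying between two powers of $\lambda/\rho$, up to a constant factor. For the Weyl quantization $\operatorname{Op}$ we may therefore use the following facts [17, Theorems 18.5.4, 18.6.3 and 18.6.7].

- If $a_j\in S(w_j)$, then $\operatorname{Op}(a_1)\operatorname{Op}(a_2)$ has symbol $a_1a_2+\frac1{2i}\{a_1,a_2\}$ modulo $S(w_1w_2\ell^4\lambda^{-2})$.
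- Symbols in $S(1)$ give uniformly bounded operators on $L^2$.
- If $a\in S(\lambda/\ell^2)$ is scalar and nonnegative, then $\operatorname{Op}(a)\ge-C$.

For $a=\sum_{\alpha\in\mathbb Z^d}a_\alpha(x)e^{ih\alpha\cdot\xi}$, one has

$$
\operatorname{Op}(a)u(x)=\sum_\alpha a_\alpha(x+h\alpha/2)\,u(x+h\alpha).
$$

This operator acts separately on each coset $y+h\mathbb Z^d$, and its restriction depends continuously on $y$ in norm. Hence the three facts also hold on $\ell^2(h\mathbb Z^d)$.

We now express the scheme in this calculus. Attach to $y\in h\mathbb Z^d$ the $n_0=k^d$ nodes of $y+[0,h)^d$, with shape functions $\phi_a((\cdot-y)/h)$. Then $\mathbf v(y)\in\mathbb C^{n_0}$. Let $\mathbf e=(1,\dots,1)^\top$, and decompose

$$
\mathbf v=v_0\mathbf e+\mathbf v^\perp,\qquad \mathbf v^\perp(y)\perp\mathbf e .
$$

**Transport.** By Taylor expansion of $\hat f$, the matrix of $(\hat f\cdot\nabla u,v)$ has symbol

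$$
a_T=h^{-1}\sum_j\hat f_j(x)\,t_j(h\xi)\quad\text{modulo }S(1),\qquad t_j(\theta)_{ab}=\sum_\alpha e^{i\alpha\cdot\theta}\int\partial_j\phi_b(s-\alpha)\,\phi_a(s)\,ds .
$$

The $t_j$ are skew-Hermitian, and

$$
t_j(0)\mathbf e=0,\qquad\mathbf e^\top t_j(0)=0,\qquad\mathbf e^\top t_j(\theta)\mathbf e=i\theta_j+O(|\theta|^2).\tag{8}
$$

Indeed, the integer translates of $\phi=\sum_a\phi_a$ sum to $1$, which gives the first two identities. It also shows that $\Xi_l(s)=\sum_\alpha\alpha_l\phi(s-\alpha)$ is the sum of $s_l$ and a periodic function. Hence $\int\phi\,\partial_j\Xi_l=\int_{[0,1]^d}\partial_j\Xi_l=\delta_{jl}$, which gives the third.

**Penalty.** Expanding the jumps in orthonormal bases on the faces gives

$$
s_h(u,v)=h^{-1}\langle J\mathbf u,J\mathbf v\rangle,\qquad J=\operatorname{Op}(J(h\xi)),
$$

for a fixed rectangular matrix $J(\theta)$ of trigonometric polynomials. A periodic finite element function without jumps is a periodic polynomial, hence a constant. Therefore

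$$
\ker J(0)=\mathbb C\mathbf e.\tag{9}
$$

### 5.3 Proof of Proposition 5.1

**Step 1: the weights.** Apply Lemma 5.2 with $\gamma=R+\frac12\|\operatorname{div}f\|_\infty+1$. Let $\chi_0\in C_c^\infty((-\pi,\pi)^d;[0,1])$ equal $1$ near $0$. With $\eta=\xi/\rho$, define

$$
G=\chi_0(h\xi)G_0(x,\eta),\qquad b=A\chi_0(h\xi)\,\ell_0(\eta)\frac{p(x,\xi)}{\rho^2+|\xi|^2},
$$

and extend both periodically in $\xi$. Then $|\partial_x^\alpha\partial_\xi^\beta G|\le C\ell\lambda^{-|\beta|}$ and $b\in S(\ell/\lambda)$. Hence $e^{\pm G}$ are admissible weights and belong to $S(e^{\pm G})$. Set

$$
W=\operatorname{Op}\big(e^G(1+ib)\big),\qquad W'=\operatorname{Op}(e^{-G}).
$$

For $a\in S(w)$, the composition formula shows that $W\operatorname{Op}(a)W'-\operatorname{Op}(a)$ has symbol

$$
iba-i\{G,a\}\quad\text{modulo }S(w\ell^4\lambda^{-2}).\tag{10}
$$

In particular this symbol lies in $S(w\ell^2/\lambda)$. Both $WW'$ and $W'W$ equal $I+O(1/\rho)$, so $W$ and $W'$ are invertible for large $\rho$.

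**Step 2: negligible terms.** Call a quantity *negligible* if it is bounded by $(C/\rho+o(1))\|v\|_h^2$, where $C$ does not depend on $\rho$ and $o(1)\to0$ as $h\to0$ with $\rho$ fixed. Differences of neighboring nodal values are controlled by $h\nabla v$. So Lemma 4.1 gives

$$
\|\mathbf v^\perp\|+\|\operatorname{Op}(h\lambda)\mathbf v\|\le C(h^\kappa+h\rho)\|v\|_h .
$$

We deduce that the following are negligible, for every $N$:

1. $\langle\operatorname{Op}(a)\mathbf v,\mathbf v\rangle$, for $a$ in $S(1/\rho)$, $S(h\lambda\ell^N)$ or $S(\delta\ell^N)$;
2. $\langle\operatorname{Op}(a)\mathbf v,\mathbf v^\perp\rangle$ and $\langle\operatorname{Op}(a)\mathbf v^\perp,\mathbf v\rangle$, for $a\in S(\ell^N)$;
3. $\langle\operatorname{Op}(a)\mathbf v^\perp,\mathbf v^\perp\rangle$, for $a\in S(h^{-1}\ell^2/\lambda)$.

The first two items hold because powers of $h$ dominate powers of $\ell$. For the third, (9) shows that the projection onto $\mathbf e^\perp$ equals $A_0J(0)$ for some matrix $A_0$. It thus equals $A_0J(h\xi)+O(h\lambda)$. Hence the quantity is at most

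$$
Ch^{-1}\|\operatorname{Op}(\ell\lambda^{-1/2})\mathbf v^\perp\|^2\le \frac C\rho\, s_h(v,v)+C\langle\operatorname{Op}(h\lambda\ell^2)\mathbf v,\mathbf v\rangle,
$$

which is negligible.

**Step 3: the transport term.** We compute the change in $-\operatorname{Op}(a_T)$ under $P\mapsto WPW'$. The weights are scalar, so we may treat separately the four blocks of $a_T$ with respect to $\mathbb C\mathbf e\oplus\mathbf e^\perp$.

The block on $\mathbf e^\perp$ lies in $S(h^{-1})$. By (10) and item 3, its change is negligible. By (8), the two mixed blocks lie in $S(\lambda)$. By (10) and item 2, their changes are negligible too.

The last block acts on $v_0$ through $\mathbf e^\top a_T\mathbf e=ip_h$, where $p_h\in S(\lambda)$ is real. By (10), the change in $-ip_h$ is $\{p_h,G\}+bp_h$ modulo $S(1/\rho)$. On the support of $\chi_0(h\xi)$, (8) gives $p_h-p\in S((h\lambda+\delta)\lambda)$. The derivatives of $\chi_0(h\xi)$ are supported where $h\lambda\ge c$. So by item 1, the change equals $\langle\operatorname{Op}(\chi_0Y)v_0,v_0\rangle$ up to negligible terms, where

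$$
Y=\Big(H_pG_0+A\ell_0\frac{p^2}{\langle\eta\rangle^2}\Big)(x,\xi/\rho).
$$

**Step 4: the other terms.** The terms of $B_z^q$ with symbols in $S(1)$ change by $O(1/\rho)$. For the penalty, write

$$
WJ^*JW'=\left(J^*W+[W,J^*]\right)\left(W'J+[J,W']\right).
$$

The operator $J$ is a finite combination of translations by $O(h)$. Such a translation changes a symbol in $S(w)$ by a symbol in $S(h\ell w)$. Hence $W[J,W']$ and $[W,J^*]W'$ are $O(h\log\frac1h)$, and $[W,J^*][J,W']$ is $O(h^2\log^2\frac1h)$. Since $WW'=I+O(1/\rho)$, we find that $h^{-1}\langle WJ^*JW'\mathbf v,\mathbf v\rangle-s_h(v,v)$ is negligible.

Let $\mathbf m=(\int\phi_a)_a$, so that $\mathbf m^\top\mathbf e=1$. Introduce

$$
Q_0=\chi\,\operatorname{Op}(\zeta(\xi/\rho))\,\chi\;\mathbf m\mathbf m^\top,
$$

where $\zeta(\xi/\rho)$ is extended periodically. By (10) and items 1 and 2, $\langle WQ_0W'\mathbf v,\mathbf v\rangle$ equals $\langle\operatorname{Op}(\chi^2\zeta(\xi/\rho))v_0,v_0\rangle$ up to negligible terms.

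**Step 5: positivity.** Let $P^0$ be the sum of $Q_0$ and the matrix of $B_z^q$. In the integral of (4), we may replace $v$ by $v_0$ and $\hat f$ by $f$ at a negligible cost. Steps 3 and 4 then give

$$
\operatorname{Re}\langle WP^0W'\mathbf v,\mathbf v\rangle=\langle\operatorname{Op}(\mathfrak a)v_0,v_0\rangle+s_h(v,v)+\text{negligible},
$$

where

$$
\mathfrak a=\operatorname{Re}z+\tfrac12\operatorname{div}f+q+\chi^2\zeta(\xi/\rho)+\chi_0Y+\gamma(1-\chi_0).
$$

We were free to add the last term, since it lies in $S(h\lambda)$. By (7), $\mathfrak a\ge1$. Moreover $\mathfrak a\in S(\ell)$, so $\rho(\mathfrak a-1)\in S(\lambda/\ell^2)$. The sharp Gårding inequality gives $\operatorname{Op}(\mathfrak a)\ge1-C/\rho$. Finally, $\|v\|^2\le C\|v_0\|^2+C\|\mathbf v^\perp\|^2$. We now fix $\rho$ large, and obtain for small $h$

$$
\operatorname{Re}\langle WP^0W'\mathbf v,\mathbf v\rangle\ge c\|\mathbf v\|^2,\qquad z\in\mathbb D_R .\tag{11}
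$$

**Step 6: finite rank.** Choose an even integer $N$ with $e^{\pm G}\le C\lambda^N$. Then $W\operatorname{Op}(\lambda^{-N})$ and $\operatorname{Op}(\lambda^{-N})W'$ are bounded, and $\operatorname{Op}(\lambda^N)$ is a finite difference operator of order $N$. For smooth functions supported in a fixed compact set, this has two consequences.

- If $\mathbf u$ is the restriction to the grid of a function $U$, then $\|W\mathbf u\|+\|W'\mathbf u\|\le C\|U\|_{C^N}$.
- If an operator $X$ has entries $h^dX(y,y')$, then $\|WXW'\|\le C\|X\|_{C^{2N}}$.

The entries of $Q_0$ are

$$
h^d\,\chi(y)\chi(y')\,(2\pi)^{-d}\int e^{i(y-y')\cdot\xi}\zeta(\xi/\rho)\,d\xi\;\,\mathbf m\mathbf m^\top .
$$

Replace the integral by a fine Riemann sum. This approximates the scalar kernel in $C^{2N}$ by $\sum_jg_j(y)\overline{g_j(y')}$, where $g_j(x)=c_j\chi(x)e^{i\xi_j\cdot x}$ does not depend on $h$. On the other hand,

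$$
\mathbf l(g)(y)=\Big(\int g(y+hs)\phi_a(s)\,ds\Big)_a=g(y)\mathbf m+O(h)\quad\text{in }C^{2N}.
$$

Hence $\|W(P_i-P^0)W'\|\le c/2$ if the sum is fine enough and $h$ is small. By (11) and the Lax–Milgram lemma, $WP_iW'$ has a uniformly bounded inverse. The formula

$$
P_i^{-1}=W'(WP_iW')^{-1}W
$$

gives the polynomial bound. As $W'$ is self-adjoint, it also gives (6). ∎

## 6 Convergence of the spectrum

We shall use Hadamard's three circles theorem: for $H$ holomorphic near $\mathbb D_R$ and $1<R_0<R$,

$$
\sup_{\mathbb D_{R_0}}|H|\le\Big(\sup_{\mathbb D_1}|H|\Big)^{1-t}\Big(\sup_{\mathbb D_R}|H|\Big)^t,\qquad t=\frac{\log R_0}{\log R}.\tag{12}
$$

In particular, a family which is polynomially bounded on $\mathbb D_R$ and $O(h^\infty)$ on $\mathbb D_1$ is $O(h^\infty)$ on $\mathbb D_{R_0}$.

### 6.1 Gluing the local estimates

**Proposition 6.1.** *Let $R>1$. There are finitely many functions $g_j$, each in one of the spaces $C_c^\infty(\mathcal O_i)$, with the following property. Let $\Gamma c=\sum_jc_j\Pi_hg_j$. For small $h$ and $z\in\mathbb D_R$,*

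$$
T_h(z)=(z-\mathcal K_h+\Gamma\Gamma^*)^{-1}
$$

*exists and is polynomially bounded. For $\varphi\in C_c^\infty(\mathcal O_l)$ and $\psi\in C_c^\infty(\mathcal O_i)$, the quantity $(T_h\Pi_h\varphi,\psi)$ is $O(1)$ if $i=l$, and $O(h^\infty)$ if $i<l$.*

*Proof.* Apply Proposition 5.1 with radius $2R$ to every basic set, and collect the $g_j$. Let $P$ be the matrix of the form of $z-\mathcal K_h+\Gamma\Gamma^*$. By Corollary 4.3 and (12),

$$
1_{\{L\le10i+5\}}P_i^{-1}1_{\{L\ge10i+6\}}=O(h^\infty)\quad\text{on }\mathbb D_R,\qquad i\le n.\tag{13}
$$

For the boundary region, let $P_{n+1}$ be the matrix of $B_z^q$ on $\Omega$, where $q\ge0$ is large on $\{L\le10n+1\}$ and vanishes on $\{L\ge10n+2\}$. Lemma 4.2, with $\omega=-L$ and a large fixed $\tau$, shows that $P_{n+1}^{-1}=O(1)$ on $\mathbb D_R$.

For $i\le n$, set

$$
I_i=\{10i-5\le L<10i+5\},\qquad \tilde I_i=\{|L-10i|\le7\}.
$$

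Set also $I_{n+1}=\{L\ge10n+5\}$ and $\tilde I_{n+1}=\{L\ge10n+3\}$. The $I_i$ partition $\Omega$, and $P_i1_{\tilde I_i}=P1_{\tilde I_i}$. Therefore

$$
1_{I_i}\mathbf u=1_{I_i}P_i^{-1}\left(1_{\tilde I_i}P\mathbf u+[P,1_{\tilde I_i}]\mathbf u\right).\tag{14}
$$

The finite rank part of $P$ commutes with $1_{\tilde I_i}$, and the rest couples only nodes at distance $O(h)$. So the commutator is a sum $X_i^-+X_i^+$ of two matrices of norm $O(1/h)$, located at the levels $L=10i\mp7+O(h)$. Here $X_1^-=0$ and $X_{n+1}^+=0$. The matrix $X_i^-$ only involves nodes of $I_{i-1}$, and the contribution of $X_i^+$ to (14) is $O(h^\infty)$ by (13). Thus, with $I_0=\emptyset$,

$$
\|1_{I_i}\mathbf u\|\le h^{-C}\left(\|1_{\tilde I_i}P\mathbf u\|+\|1_{I_{i-1}}\mathbf u\|\right)+O(h^\infty)\|\mathbf u\| .
$$

Induction on $i$ gives $\|\mathbf u\|\le h^{-C'}\|P\mathbf u\|$, which is the first claim.

If $P\mathbf u=\mathbf l(\varphi)$, the same induction gives $1_{I_i}\mathbf u=O(h^\infty)$ for $i<l$. Then (14) gives $1_{I_l}\mathbf u=1_{I_l}P_l^{-1}\mathbf l(\varphi)+O(h^\infty)$, and we conclude by (6). ∎

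### 6.2 Proof of Theorem 3.2

Choose $R_0>1$ such that the given disc lies in the interior of $\mathbb D_{R_0}$. Set $R=R_0^{1/\varepsilon}$, and apply Proposition 6.1 with radius $2R$.

**Step 1: bounded determinants.** Define

$$
D_h(z)=\det(I-\Gamma^*T_h\Gamma)=\frac{\det(z-\mathcal K_h)}{\det(z-\mathcal K_h+\Gamma\Gamma^*)} .
$$

Its zeros in $\mathbb D_{2R}$ are the eigenvalues of $\mathcal K_h$, with their algebraic multiplicities. Moreover,

$$
\mathcal R_h=T_h+T_h\Gamma(I-\Gamma^*T_h\Gamma)^{-1}\Gamma^*T_h .
$$

So $D_h\mathcal R_h$ is holomorphic and polynomially bounded. For $\varphi,\psi\in C_c^\infty(\mathcal O_i)$, omitting the projections $\Pi_h$,

$$
E_h:=D_h\,(\mathcal R_h\varphi,\psi)=\det\begin{pmatrix}I-\Gamma^*T_h\Gamma&-\Gamma^*T_h\varphi\\ \psi^*T_h\Gamma&\psi^*T_h\varphi\end{pmatrix}.
$$

Label each row and column of these determinants by the index of the set $\mathcal O_i$ which supports the corresponding function, and expand. A permutation which preserves the labels contributes $O(1)$. Any other permutation contains an entry whose row label is smaller than its column label. That entry is $O(h^\infty)$, and the others are polynomially bounded. Hence $D_h$ and $E_h$ are bounded on $\mathbb D_{2R}$, uniformly in $h$.

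We also record a consequence of Corollary 4.3 and (12). If $\varphi$ is supported in $\{L\ge t'\}$ and $\psi$ in $\{L\le t\}$, with $t<t'\le10n+20$, then

$$
D_h\,(\mathcal R_h\varphi,\psi)=O(h^\infty)\quad\text{on }\mathbb D_R.\tag{15}
$$

**Step 2: the limit.** On $\mathbb D_1$ we have $D_h=1/\det(I+\Gamma^*\mathcal R_h\Gamma)$. By Lemma 4.4,

$$
\Gamma^*\mathcal R_h\Gamma=N(z)+O(h^{2k+1}+\delta),\qquad N_{jl}=C_{g_l,g_j}.
$$

The Hermitian part of the left side is nonnegative by (4), so $I+N$ is invertible. Thus $D_h$ and $E_h$ converge on $\mathbb D_1$, with error $O(h^{2k+1}+\delta)$, to

$$
D=1/\det(I+N)\not\equiv0,\qquad E=D\,C_{\varphi,\psi}.
$$

Vitali's theorem, applied with $\hat f=f$, extends $D$ and $E$ to bounded holomorphic functions on the interior of $\mathbb D_{2R}$. As $R_0$ can be arbitrarily large, $C_{\varphi,\psi}$ continues meromorphically to $\mathbb C$. Now (12), with $t=\varepsilon$, gives

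$$
|D_h-D|+|E_h-E|\le C\Delta\quad\text{on }\mathbb D_{R_0}.\tag{16}
$$

**Step 3: multiplicities.** Let $z_0$ be interior to $\mathbb D_{R_0}$, and let $n_*\ge0$ be the order of vanishing of $D$ at $z_0$. By Hurwitz's theorem, a small fixed circle around $z_0$ encloses exactly $n_*$ eigenvalues for small $h$. We claim that $n_*=\nu(z_0)$.

For each $i$, choose finitely many $\varphi^i_a,\psi^i_a\in C_c^\infty(\mathcal O_i)$ whose matrix of residues at $z_0$ is invertible. Consider the square matrix with entries

$$
\frac1{2\pi i}\oint(\mathcal R_h(z)\varphi^l_a,\psi^i_b)\,dz .
$$

It factors through the spectral projector, so its rank is at most $n_*$. Its entries are polynomially bounded, and they are $O(h^\infty)$ for $i<l$ by (15). By (16), its diagonal blocks converge to the chosen invertible matrices. Its determinant therefore has a nonzero limit. This proves $\sum_i\nu_i(z_0)\le n_*$.

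Conversely, $L$ does not increase along orbits, so $N$ is block triangular. Hence $1/D=\prod_i\det(I+N_i)$, where $N_i$ is the block of $\mathcal O_i$. For $a,b\ge0$, integration by parts in (1) gives

$$
\operatorname{Res}_{z_0}(z-z_0)^{a+b}C_{\varphi,\psi}=\operatorname{Res}_{z_0}C_{(\mathcal K-z_0)^b\varphi,\ (\mathcal K^*-\bar z_0)^a\psi}.
$$

The operators $\mathcal K$ and $\mathcal K^*$ preserve $C_c^\infty(\mathcal O_i)$. So the block Hankel matrix of the polar part of $N_i$ has rank at most $\nu_i(z_0)$. By the realization theorem [19], a strictly proper rational matrix of Hankel rank $\nu$ can be written $X(z-Y)^{-1}Z$, with $Y$ of size $\nu$. Thus $I+N_i=H(z)+X(z-Y)^{-1}Z$, with $H$ holomorphic near $z_0$ and $Y$ of size at most $\nu_i(z_0)$. Then

$$
\det(I+N_i)=\frac1{\det(z-Y)}\det\begin{pmatrix}z-Y&-Z\\X&H\end{pmatrix}
$$

has a pole of order at most $\nu_i(z_0)$. This proves $n_*\le\sum_i\nu_i(z_0)$, and the claim.

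**Step 4: rates.** The zeros of $D$ are therefore the resonances, with their multiplicities. Part (b) follows from (16). Rouché's theorem and (16) give the partition in (a) and the bound $C\Delta^{1/\nu}$. Finally,

$$
\sum_{j=1}^\nu(z_j-z_0)=\frac1{2\pi i}\oint(z-z_0)\Big(\frac{D_h'}{D_h}-\frac{D'}{D}\Big)dz=O(\Delta).\qquad ∎
$$

### 6.3 Proof of Corollary 3.3

The attractor is $\Lambda_1$, since it is the maximal invariant set of the trapping region $\{L<11\}$. We take this region as $\mathcal O_1$. By the theorem of Bowen and Ruelle [3], the time averages of a continuous function converge, from almost every point of $\Omega$, to its integral against $\mu$. Hence

$$
zC_{\varphi,\psi}(z)\longrightarrow\int\varphi\,d\mu\int\bar\psi\,dx\qquad(z\to0^+).
$$

It follows that $\nu_1(0)=1$, and $\nu_i(0)=0$ for $i>1$. Since $\mathcal K_h1=0$, the only eigenvalue near $0$ is $0$ itself, and it is algebraically simple. This gives $\varrho_h$, which is real, and the spectral projector is $v\mapsto(v,\varrho_h)\,1$.

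Choose a real $\psi\in C_c^\infty(\{L<10.2\})$ with integral $1$. Then

$$
(\varphi,\varrho_h)=\frac1{2\pi i}\oint(\mathcal R_h(z)\varphi,\psi)\,dz .
$$

Write $\varphi=\varphi_1+\varphi_2$, with $\varphi_1\in C_c^\infty(\mathcal O_1)$ and $\varphi_2$ supported in $\{L\ge10.5\}$. Theorem 3.2(b) applies to $\varphi_1$, and (15) applies to $\varphi_2$. ∎

## 7 Data-driven approximation

We observe $y^l=f(x^l)+\epsilon^l$ for $l=1,\dots,m$. As in [29], the $x^l$ are independent and uniformly distributed in $\Omega$. The errors $\epsilon^l$ are independent, identically distributed and centered, with finite variance, and independent of the $x^l$. We assume (H1) and (H2), and fix $k$, $\sigma$ and $\mathbb D$ as in Theorem 3.2.

### 7.1 Penalized gEDMD

The algorithm of [29] uses the exact mass matrix and a Monte-Carlo stiffness matrix. Adding the penalty gives

$$
(\mathcal K_h^mu,v)=\frac1m\sum_{l=1}^m y^l\cdot\nabla u(x^l)\,\overline{v(x^l)}-s_h(u,v).
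$$

**Proposition 7.1.** *For every $\varepsilon\in(0,1)$ there is an exponent $a$ with the following property. If $h$ is small and $m\ge h^{-a}$, then with probability at least $1-h$, conclusion (a) of Theorem 3.2 holds for $\mathcal K_h^m$ with $\Delta=h^{(2k+1)(1-\varepsilon)}$.*

*Proof.* Each sample affects a bounded number of entries of the stiffness matrix, so the expected squared Frobenius error is at most $Ch^{-2}/m$. The eigenvalues of the mass matrix are comparable to $h^d$. Hence

$$
\mathbb E\|\mathcal K_h^m-\mathcal K_h[f]\|^2\le Ch^{-2d-2}/m .
$$

With probability at least $1-h$, the perturbation therefore has norm at most $Ch^{(a-2d-3)/2}$. Recall that $T_h$ is polynomially bounded. For large $a$, the perturbed operator $T_h$ still exists on $\mathbb D_{R_0}$, and $D_h$ changes by $O(h^{2k+1})$. So the estimate on $D_h$ in (16) persists, and Step 4 applies. ∎

### 7.2 Smoothing the data

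The exponent $a$ above depends on the disc. This loss disappears if the data are smoothed first. Let $P_\alpha$ be the orthonormal tensor Legendre polynomials on $\Omega$. Given $a>0$, set $K=\lfloor m^a\rfloor$ and

$$
\hat f=\sum_{|\alpha|_\infty\le K}\Big(\frac1m\sum_{l=1}^my^lP_\alpha(x^l)\Big)P_\alpha,\qquad h=1/\lceil m^{1/(4k+2)}\rceil .
$$

**Theorem 7.2.** *Let $\varepsilon\in(0,\frac12)$, and let $a>0$ be small enough. For large $m$, with probability at least $1-Cm^{-\varepsilon/2}$, the conclusions of Theorem 3.2 hold for $\mathcal K_h[\hat f]$ with*

$$
\Delta=m^{-1/2+\varepsilon}.
$$

*If the noise is nondegenerate Gaussian, no estimator can locate a nonzero resonance with error $o(m^{-1/2})$ in probability, uniformly over the fields $\tau f$, $1\le\tau\le2$.*

*Proof.* Let $r$ be given by Theorem 3.2. Each coefficient of $\hat f$ is unbiased and has variance $O(1/m)$. The truncated Legendre series of $f$ converges in $C^r$ faster than any power of $K$. By the Markov and Nikolskii inequalities, $\|P\|_{C^r}\le CK^{2r+d}\|P\|$ for polynomials of degree at most $K$ in each variable. If $a(4r+3d)\le\varepsilon/2$, we get

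$$
\mathbb E\|\hat f-f\|_{C^r}^2\le CK^{4r+3d}/m\le Cm^{-1+\varepsilon/2}.
$$

So $\delta\le m^{-1/2+\varepsilon/2}\le h^\varepsilon$ with the stated probability. As $h^{2k+1}\le m^{-1/2}$, Theorem 3.2 gives the upper bound.

For the lower bound, compare $f$ with $(1+m^{-1/2})f$. Both satisfy (H1) and (H2), and their resonances differ by the factor $1+m^{-1/2}$. The Kullback–Leibler divergence between the two laws of the sample is bounded independently of $m$. Le Cam's two-point inequality gives the claim. ∎

## 8 Conclusion

For smooth, inward-pointing fields with a hyperbolic chain recurrent set, and on uniform grids, we have reached two conclusions.

1. **The penalized spectrum is intrinsic.** The plain Galerkin projection can have an unbounded number of spurious eigenvalues in a fixed interval. With any fixed positive jump penalty, the eigenvalues in each bounded region converge to the Pollicott–Ruelle resonances, with the right multiplicities.
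2. **The order of the elements is visible.** Simple resonances and cluster means converge at the rate $h^{2k+1-\varepsilon}$. From smoothed noisy data they converge at the rate $m^{-1/2+\varepsilon}$, with a matrix of size $O(m^{d/(4k+2)})$.

The exponents of these rates do not depend on $d$. The constants do, and they are not explicit. The size of the matrix for a given $h$ is still exponential in $d$. We mention three questions which remain open.

**Unstructured meshes.** Section 5 uses the translation invariance of the grid. We do not know whether convergence in the whole plane holds on general meshes.

**Long-time predictions.** Our estimates are local in $z$. Bounds which are uniform in time would also require control at large imaginary parts.

**Weaker hyperbolicity.** Singular hyperbolic attractors, such as that of Lorenz, do not satisfy (H2).

## A Construction of the escape function

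We prove Lemma 5.2. The flow of $H_p$ is $(x_t,\eta_t)=(\Phi^t(x),D\Phi^t(x)^{-\top}\eta)$. Let

$$
\Sigma=\{(x,\eta):x\in\Lambda_i,\ \eta\neq0,\ p(x,\eta)=0\}.
$$

By hyperbolicity, every covector of $\Sigma$ splits, with uniformly bounded projections, into a part which grows exponentially in the future and a part which grows exponentially in the past. So for large $T$, the function

$$
Q(x,\eta)=\int_0^T\left(|\eta_t|^2-|\eta_{-t}|^2\right)dt
$$

satisfies

$$
H_pQ=|\eta_T|^2+|\eta_{-T}|^2-2|\eta|^2\ge|\eta|^2
$$

on an open conic neighborhood $\mathcal V$ of $\Sigma$. Choose $\chi\in C_c^\infty(\mathcal O_i)$ equal to $1$ near $\Lambda_i$, and shrink $\mathcal V$ so that $\chi=1$ on its projection.

Let $\mu=Q/|\eta|^2$. On $\mathcal V$ we have $H_p\mu\ge1-C|\mu|$. So there is $a>0$ such that $H_p\mu\ge\frac12$ on $\mathcal V\cap\{|\mu|\le a\}$. Choose three smooth functions of one variable:

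- $\Theta$, equal to the sign function outside $(-a,a)$, with $\Theta'>0$ on $(-a,a)$;
- $\Upsilon$, equal to $\log|\cdot|$ outside $(-a/2,a/2)$;
- $\beta$, nonincreasing, equal to $10i-t$ for $|t-10i|\le9$, and locally constant for $|t-10i|\ge10$.

For a constant $B>0$ and $|\eta|\ge1$, set

$$
G_1=\chi\,\Theta(\mu)\left(2\log|\eta|+\Upsilon(\mu)\right)+B\beta(L)\log|\eta|,
$$

and cut it off smoothly in $|\eta|<1$. It satisfies the required symbol estimates. As $|\eta|\to\infty$,

$$
\mathcal A:=H_pG_1+B\ell_0\frac{p^2}{\langle\eta\rangle^2}=F_1\log|\eta|+F_0+o(1),
$$

where $F_0$ and $F_1$ are bounded, continuous and homogeneous of degree $0$:

$$
\begin{aligned}
F_1&=2H_p(\chi\Theta(\mu))+B\beta'(L)\,f\cdot\nabla L+B\,p^2/|\eta|^2,\\
F_0&=\left(2\chi\Theta(\mu)+B\beta(L)\right)H_p\log|\eta|+H_p\left(\chi\Theta(\mu)\Upsilon(\mu)\right)+B\,p^2/|\eta|^2 .
\end{aligned}
$$

Let $S=\{|L-10i|\le9\}$. This compact set contains no basic set other than $\Lambda_i$. Over $S$ and outside $\mathcal V$, the function $|f\cdot\nabla L|+p^2/|\eta|^2$ is bounded below by a positive constant. So $F_1>0$ there if $B$ is large.

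On $\mathcal V$, the three terms of $F_1$ are nonnegative. They vanish together only if $(x,\eta)\in\Sigma$ and $|\mu|\ge a$. At such a point $\beta(L)=0$ and $\Theta'(\mu)=0$, so

$$
F_0=\operatorname{sign}(Q)\,H_p\log|Q|=H_pQ/|Q|>0 .
$$

By compactness, there are $c,R_1>0$ such that $\mathcal A\ge c$ for $x\in S$ and $|\eta|\ge R_1$. Outside $S$ we have $\chi=0$ and $F_1\ge0$. Hence $\mathcal A$ is bounded below on $\mathbb R^{2d}$.

Finally, set

$$
G_0=\frac\gamma cG_1+B'\beta(L),\qquad A=\frac\gamma cB .
$$

The term $B'H_p\beta(L)$ is nonnegative, so (7) holds for $x\in S$ and $|\eta|\ge R_1$. For large $B'$, it holds for all $\eta$ on $S\setminus\{\chi=1\}$, where $f\cdot\nabla L$ is bounded away from zero. It holds on $\{\chi=1,\ |\eta|\le R_1\}$ if $\zeta$ is large on this ball. It holds outside $S$ if $q$ equals a large constant there, which is compatible with $q=0$ on $\{|L-10i|\le8\}$. ∎
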